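\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\tl}{\tilde}
\newcommand{\mcl}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Degenerate Delay Equations on the Manifold of Minimizers:\\ Implicit Bias of SVRG with Long Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which minimizer the stochastic variance reduced gradient (SVRG) algorithm with a small step size $\eta$ selects in smooth overparameterized least squares problems. We assume that gradient flow reaches a regular point of zero loss. With $o(\eta^{-2})$ steps per epoch, SVRG asymptotically selects this same point. On the scale $\eta^{-2}$, the stale snapshot drives a diffusion along the manifold of minimizers, which can make the predictor of a two-layer linear network arbitrarily large. For epoch lengths inversely proportional to the snapshot loss, the snapshots converge to a degenerate delay equation on the manifold, provided that this equation is well defined.

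For diagonal linear networks with random sign features and noiseless labels, a suitable rule of this kind makes SVRG converge exactly to a $\kappa$-sparse signal from $O(\kappa\log d)$ samples, with high probability. This holds from every positive initialization of nonzero loss and for every small constant step size outside a countable set, with no penalty and no injected noise. From a large initialization, gradient flow and small-step SGD need order $d$ samples. The epoch lengths in this result grow at least geometrically.
\end{abstract}

\section{Introduction}

The SVRG algorithm of Johnson and Zhang \cite{JZ} corrects each stochastic gradient with gradients evaluated at a past iterate, the snapshot. Its continuous time models therefore contain a delay. Chen, Lu and Xu \cite{CLX} obtained such a model for SVRG with Langevin noise. Zhang, Tian and Ding \cite{ZTD} treated the classical algorithm, whose stochastic delay modified equation (SDME) is degenerate. They proved a weak approximation of order one on bounded time intervals, and interpreted the delayed diffusion term as a source of dissipation.

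On a bounded time interval, this term is a small perturbation of gradient flow. We ask whether the delay can change the output of the algorithm at leading order. The question matters most for overparameterized models, which have a manifold of minimizers with very different prediction errors.

For stochastic gradient descent (SGD), the selection of a minimizer has been studied closely. Noise that persists on the manifold moves the iterates along it \cite{BGVV,LWA,SSP}, in the way described by Katzenberger \cite{Kat}. In particular, SGD with artificial label noise learns sparse vectors to any prescribed accuracy from a large initialization \cite{HWLM,LWA}; see also \cite{PRF}. When the model interpolates the data, the sampling noise of SGD vanishes on the manifold. For diagonal linear networks it then only shrinks the effective initialization by a finite factor \cite{EPGF,PPF}, and from a large initialization, small-step SGD inherits the kernel behavior of gradient flow \cite{W}.

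One might expect variance reduction simply to remove the effect of the noise. Li, Tang and Zou \cite{LTZ} prove a result of this kind for maximum margin classification. Generalization bounds for SVRG on convex losses are given in \cite{LWY}. We know of no earlier description of the minimizer that SVRG selects on a curved manifold of minimizers.

Our starting point is that the diffusion matrix $\sigma(x,\tl x)$ of \cite{ZTD} need not vanish when the current point $x$ interpolates the data. There it equals the gradient covariance at the snapshot $\tl x$. So SVRG stays noisy until the end of the epoch, in exactly the place where SGD becomes quiet. We prove three results about this effect, for smooth least squares losses and small step sizes $\eta$.
\begin{itemize}
\item Theorem \ref{main} identifies the limiting motion on the manifold, assuming that gradient flow reaches a regular interpolating point and that the limiting equation is well defined. With a fixed epoch length $m=o(\eta^{-2})$, SVRG, SGD and gradient flow asymptotically select the same minimizer.
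\item Theorem \ref{harm} shows that this threshold is sharp. For a two-layer linear network with zero initial output weights and $m\eta^2\to T$ large, the squared norm of the final predictor is at least of order $T$, with probability bounded below.
\item Theorem \ref{sparse}, our principal result, shows that the delay can also be a strong regularizer. Take a diagonal linear network with sign features satisfying a restricted isometry condition, and adapt the epoch lengths to the snapshot loss. Then, with high probability, the snapshot predictors converge exactly to the sparse ground truth, whatever the scale of the positive initialization. The step size is constant, small and outside a countable set.
\end{itemize}
In contrast with \cite{HWLM,LWA}, the last result injects no noise and gives exact recovery at a fixed step size. It concerns the choice of minimizer and makes no claim of efficiency.

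The proofs have two parts. For Theorem \ref{main} we follow Katzenberger and apply the limit map of gradient flow to the iterates. The diffusion limit for the first epoch alone is an instance of \cite{Kat,LWA}. The further work concerns the later epochs, whose noise is random and vanishingly small, and the infinite horizon. For Theorem \ref{sparse} no such limit theorem suffices, because the iterates approach a singular point of the zero set and the condition number diverges. We use logarithmic coordinates, as in \cite{PPF,PRF,W}, and obtain estimates uniform in the conditioning from the Dikin--Stewart--Todd bound on weighted pseudoinverses \cite{Ste,Todd}.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert--Schmidt norms. The transpose and the pseudoinverse of $A$ are $A^*$ and $A^+$. Products, quotients, powers and logarithms of vectors, and inequalities between them, are taken coordinatewise. For a smooth map $\Phi$, $\partial\Phi$ is its Jacobian and $\partial^2\Phi[\Sigma]=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Phi$.

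For a random vector, $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The symbol $\E_k$ denotes expectation given the first $k$ steps, and $\Rightarrow$ denotes convergence in law. The constants $c,C>0$ may change from line to line. They never depend on $\eta$ or on the epoch lengths.

\section{The Mathematical Framework and Main Results}

\subsection{SVRG for Interpolating Models}

Let $r=(r_1,\dots,r_n):\R^D\to\R^n$ be a $C^\infty$ vector of residuals, and put
\[
f_i=\tfrac12r_i^2,\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad J=\partial r,\qquad K=\frac1nJJ^*.
\]
Given epoch lengths $m_0,m_1,\dots$, let $k_s=m_0+\dots+m_{s-1}$ and $\tl z_s=z_{k_s}$. The SVRG iteration is
\begin{equation}\label{svrg}
z_{k+1}=z_k-\eta\big[\nabla f_{\gamma_k}(z_k)-\nabla f_{\gamma_k}(\tl z_s)+\nabla F(\tl z_s)\big],\qquad k_s\le k<k_{s+1},
\end{equation}
where the $\gamma_k$ are independent and uniform on $\{1,\dots,n\}$. Deleting the two snapshot terms gives SGD.

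We consider the fixed rule $m_s=m$, as in \cite{JZ,ZTD}, and the loss-adapted rule
\begin{equation}\label{rule}
m_s=\Big\lceil\frac{h_s}{\eta^2F(\tl z_s)}\Big\rceil,\qquad t_s:=h_0+\dots+h_{s-1}.
\end{equation}
Here the $h_s>0$ are deterministic and $\lceil\cdot\rceil$ is the usual ceiling. If $F(\tl z_s)=0$, the iteration is at rest and all later snapshots equal $\tl z_s$. Epochs that lengthen as the error decreases are familiar from problems without strong convexity \cite{AY}.

\subsection{Degenerate Delay Equations on the Manifold of Minimizers}

Let $\Gamma=\{z:r(z)=0,\ \operatorname{rank}J(z)=n\}$. Let $\Psi_t$ be the flow of $-\nabla F$, let $U$ be the set of points whose trajectory converges to a point of $\Gamma$, and let $\Phi=\lim_{t\to\infty}\Psi_t$ on $U$. We use the following known facts \cite{Fal,Kat,LWA}. The set $U$ is open, $\Phi$ is smooth, and $\partial\Phi\,\nabla F=0$ on $U$. For $x\in\Gamma$, the matrix $\partial\Phi(x)$ is the orthogonal projection onto $\ker J(x)$.

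The diffusion matrix in \cite{ZTD} is $\sigma(x,\tl x)={\rm Cov}[\nabla f_\gamma(x)-\nabla f_\gamma(\tl x)]$. For $x\in\Gamma$ and $F(\tl x)>0$, it equals
\begin{equation}\label{Sigma}
\Sigma(\tl x):=F(\tl x)\,J(\tl x)^*S(r(\tl x))J(\tl x),\qquad S(g):=\frac{2}{|g|^2}\Big(\diag(g^2)-\frac1ngg^*\Big).
\end{equation}
For a constant positive semidefinite matrix $\Sigma$, consider
\begin{equation}\label{sde}
\dif Y_t=\partial\Phi(Y_t)\Sigma^{1/2}\dif W_t+\tfrac12\partial^2\Phi(Y_t)[\Sigma]\dif t,\qquad Y_0\in\Gamma .
\end{equation}
The solution is unique and stays in $\Gamma$ until it leaves every compact subset of $\Gamma$ \cite{Kat}. We call this event explosion.

The delay equation associated with \eqref{rule} is built epoch by epoch. Start from $Y_0=\Phi(z_0)$ and $\Sigma_0=\Sigma(z_0)/F(z_0)$. On $[t_s,t_{s+1}]$, solve \eqref{sde} with $\Sigma=\Sigma_s$. Given the past, draw $G_{s+1}\sim\mcl N(0,V(Y_{t_{s+1}},\Sigma_s))$, where
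\[
V(x,\Sigma)=\int_0^\infty e^{-tK(x)}J(x)\Sigma J(x)^*e^{-tK(x)}\dif t,
\]
and set
\begin{equation}\label{delay}
\Sigma_{s+1}=J(Y_{t_{s+1}})^*S(G_{s+1})J(Y_{t_{s+1}}).
\end{equation}
We call this equation \emph{well defined for $N$ epochs} if, almost surely, there is no explosion on $[0,t_N]$ and $G_1,\dots,G_{N-1}\ne0$. For $s\ge1$ we have $\partial\Phi(Y_{t_s})\Sigma_s=0$. Thus, as for the SDME, the noise vanishes whenever the state equals the delayed state.

\subsection{Main Results}

\begin{theorem}\label{main}
Let $z_0\in U$ with $F(z_0)>0$, and let $\eta\to0$.
\begin{enumerate}
\item[(i)] Use the fixed rule with $m\eta^2\to T\in[0,\infty)$. Suppose that the solution of \eqref{sde} with $Y_0=\Phi(z_0)$ and $\Sigma=\Sigma(z_0)$ almost surely does not explode on $[0,T]$. Then $z_\infty=\lim_kz_k$ exists with probability tending to one, and $z_\infty\Rightarrow Y_T$. In particular, $z_\infty\to\Phi(z_0)$ in probability if $m\eta^2\to0$. This last conclusion also holds for SGD.
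\item[(ii)] Use the rule \eqref{rule}. If the delay equation is well defined for $N<\infty$ epochs, then
\[
(\tl z_1,\dots,\tl z_N)\Rightarrow(Y_{t_1},\dots,Y_{t_N}).
\]
\end{enumerate}
\end{theorem}

In the next two theorems, $X\in\R^{n\times d}$ is a data matrix of rank $n$ and $r(z)=Xw(z)-y$ for a predictor $w(z)\in\R^d$. If $y=X\bar w$ and the features are isotropic, then $|w-\bar w|^2$ is the prediction error.

\begin{theorem}\label{harm}
Let $n\ge2$, $y\neq0$ and $1\le p\le d-n$. Let $z=(a,B)\in\R^p\times\R^{p\times d}$, $w(z)=B^*a$ and $z_0=(0,B_0)$. For almost every $B_0$, the hypotheses of Theorem \ref{main}(i) on $z_0$ and $Y$ hold for all $T$, and
\[
|w(\Phi(z_0))-X^+y|\le\|B_0\|\,|X^+y|^{1/2}.
\]
For every $T>0$, the limit law of $z_\infty$ differs from the point mass at $\Phi(z_0)$. Moreover, there is $c>0$ such that, for all large $T$ and $m\eta^2\to T$,
\[
\liminf_{\eta\to0}\PP\big(|w(z_\infty)|^2>cT\big)\ge\tfrac1{50}.
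\]
\end{theorem}

We now take the diagonal linear network $z=(u,v)\in\R^{2d}$, $w(z)=\frac12(u^2-v^2)$. We assume the restricted isometry condition
\begin{equation}\label{rip}
0.9|\varphi|^2\le\tfrac1n|X\varphi|^2\le1.1|\varphi|^2\quad\text{whenever $\varphi$ has at most $2\kappa+4$ nonzero entries.}
\end{equation}

\begin{theorem}\label{sparse}
Let $X\in\{-1,1\}^{n\times d}$ have rank $n$ and satisfy \eqref{rip}. Let $y=X\bar w$, where $\bar w$ has at most $\kappa$ nonzero entries, and let $z_0\in(0,\infty)^{2d}$ with $F(z_0)>0$. There are a constant $C=C(X,\bar w,z_0)$ and a countable set $\mcl E$ with the following property.

Let $N\in\mathbb N\cup\{\infty\}$, and use the rule \eqref{rule} with $h_{s+1}\ge h_s/2$. For every $\eta\le\eta_0(X,\bar w,z_0,h_0)$ outside $\mcl E$, with probability at least $1-C\sum_{s<N}h_s^2$,
\[
F(\tl z_s)\le\eta^{s/2}\quad\text{and}\quad|w(\tl z_s)-\bar w|\le Ce^{-t_s/3}\qquad\text{for all integers }1\le s\le N .
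\]
In particular, if $\sum_sh_s=\infty$, then $w(\tl z_s)\to\bar w$ with probability at least $1-C\sum_sh_s^2$.
\end{theorem}

\begin{remark}\label{gap}
Let $X$ have independent uniform signs, with $C\kappa\log d\le n\le d/2$ for a large absolute constant $C$. With high probability, $X$ has rank $n$ and satisfies \eqref{rip} \cite{BDDW}. Choosing $h_s=h/(s+1)$ with $h$ small then gives exact recovery with probability as close to one as desired, given such an $X$.

Compare this with gradient flow from $z_0=\alpha(1,\dots,1)$. As $\alpha\to\infty$, $w(\Phi(z_0))\to X^+y$ \cite{W}. By sign and permutation symmetry, $\E X^+X$ is a multiple of the identity with trace at most $n$. Hence
\[
\E|X^+y-\bar w|^2\ge(1-n/d)|\bar w|^2 .
\]
So gradient flow needs order $d$ samples from a large initialization. By Theorem \ref{main}(i), the same holds in the small-step limit for SGD, and for SVRG with $m=o(\eta^{-2})$.
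\end{remark}

\section{The Proof of Theorem \ref{main}}

We first approximate one inner loop and then pass to the sequence of snapshots.

\subsection{Approximation of the Inner Loop}

Let $\hat z_k$ be the snapshot in use at step $k$, and put
\[
x_k=\Phi(z_k),\qquad\zeta_k=\nabla f_{\gamma_k}(\hat z_k)-\nabla F(\hat z_k),\qquad\tau_k=\eta^2\sum_{l<k}F(\hat z_l).
\]
Then $z_{k+1}-z_k=\eta(\zeta_k-\nabla f_{\gamma_k}(z_k))$, and $\zeta_k$ has conditional mean zero and covariance $\Sigma(\hat z_k)$. The quantity $\tau_k$ is the clock of the motion along $\Gamma$.

Fix $x\in U$, a number $H>0$, and a compact neighborhood $\Gamma_0$ of $\Phi(x)$ in $\Gamma$. Choose $\varepsilon>0$ so that the closed $3\varepsilon$-neighborhood of the compact set $\Gamma_0\cup\{\Psi_t(x):t\ge0\}$ lies in $U$. Let $\mcl K$ be the closed $2\varepsilon$-neighborhood of the same set, and let
\[
\nu=\inf\{k:\ z_k\notin\mcl K\ \text{ or }\ x_k\notin\Gamma_0\ \text{ or }\ \tau_k>H\}.
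\]
The following lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{master}
Use either rule, with $\eta\to0$ and initial points $z_0\to x$.
\begin{enumerate}
\item[(a)] For $k<\nu$, $|z_k-x_k|^2\le CF(z_k)$ and $\E_kF(z_{k+1})\le(1-c\eta)F(z_k)+C\eta^2F(\hat z_k)$.
\item[(b)] $\PP(\nu<\infty,\ z_\nu\notin\mcl K)\to0$.
\item[(c)] For $k\le\nu$,
\[
x_k=x_0+\sum_{l<k}\Big(\eta\,\partial\Phi(x_l)\zeta_l+\frac{\eta^2}2\partial^2\Phi(x_l)[\Sigma(\hat z_l)]\Big)+R_k,\qquad\E\sup_{k\le\nu}|R_k|\le C\sqrt\eta .
\]
\item[(d)] Almost surely on $\{\nu=\infty\}$, the sequences $z_k$ and $x_k$ converge to the same limit.
\end{enumerate}
The same holds for SGD, with $\zeta_k$, $\Sigma(\hat z_k)$ and $F(\hat z_k)$ replaced by zero.
\end{lemma}

In the next proposition the loss at the snapshot may tend to zero at any rate.

\begin{proposition}\label{inner}
Consider one epoch of length $m$ started at $z_0$, with $F_0=F(z_0)>0$. Suppose that, as $\eta\to0$,
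\[
z_0\to x\in U,\qquad\Sigma(z_0)/F_0\to\Sigma,\qquad m\eta^2F_0\to h\in[0,\infty),
\]
and that the solution of \eqref{sde} from $\Phi(x)$ almost surely does not explode on $[0,h]$. Then $x_m\Rightarrow Y_h$. For $H=h+1$ and every $\delta\in(0,1)$, one can choose $\Gamma_0$ and $\rho>0$ so that
\begin{equation}\label{inside}
\liminf_{\eta\to0}\PP\big(\nu>m,\ \dist(x_m,\Gamma\setminus\Gamma_0)\ge\rho\big)\ge1-\delta .
\end{equation}
If $h>0$, then also $\big(z_m,\ r(z_m)/\sqrt{\eta F_0}\big)\Rightarrow(Y_h,G)$, where $G\sim\mcl N(0,V(Y_h,\Sigma))$ given $Y_h$.
\end{proposition}

\begin{proof}
\emph{The motion along $\Gamma$.} Choose a compact set $\Gamma_1\subset\Gamma$ that contains $\{Y_t:t\le h\}$ with probability at least $1-\delta$. For small $\rho$, the set $\Gamma_0=\{x'\in\Gamma:\dist(x',\Gamma_1)\le2\rho\}$ is compact.

Replace $\partial\Phi$ and $\partial^2\Phi$ by bounded Lipschitz functions that agree with them on $\mcl K$. Continue the recursion in Lemma \ref{master}(c) beyond $m\wedge\nu$, with the snapshot $z_0$ and with $R_k$ frozen. Assign the time $k\eta^2F_0$ to step $k$. The vectors $\zeta_l/\sqrt{F_0}$ are independent, centered and uniformly bounded, with covariance tending to $\Sigma$. By Donsker's theorem, $\eta\sum\zeta_l$ converges to $\Sigma^{1/2}W$.

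These martingales have uniformly bounded quadratic variations on bounded time intervals, and $R$ tends to zero uniformly in probability. By the stability theorem for stochastic equations with Lipschitz coefficients \cite[Theorem 5.4]{KP}, the recursion converges in law, locally uniformly, to the solution of \eqref{sde} with the modified coefficients. That solution equals $Y$ while $Y$ is in $\Gamma_1$. Hence, with probability at least $1-\delta-o(1)$, the recursion stays within $\rho$ of $\Gamma_1$ up to step $m$. Together with Lemma \ref{master}(b), this gives \eqref{inside}. Since $\delta$ is arbitrary, $x_m\Rightarrow Y_h$.

\emph{The final residual.} Let $h>0$, so that $m\ge c\eta^{-2}$. Put $k'=m-\lceil\eta^{-3/2}\rceil$, $\bar J=J(x_{k'})$ and $\bar K=K(x_{k'})$. For $k'\le k\le m$, Lemma \ref{master}(a),(c) and the boundedness of $\mcl K$ give
\begin{equation}\label{late}
\E[F(z_k);k<\nu]\le C\eta F_0,\qquad\E[|z_k-x_{k'}|^2;k<\nu]\le C\eta^{1/4}.
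\end{equation}
Since $\E_kJ(z_k)\nabla f_{\gamma_k}(z_k)=K(z_k)r(z_k)$, Taylor's formula yields
\[
r(z_{k+1})=(I-\eta\bar K)r(z_k)+\eta\bar J\zeta_k+e_k+e_k',
\]
where $e_k$ is a martingale difference and, by \eqref{late},
\[
\E[|e_k|^2;k<\nu]\le C\eta^{9/4}F_0,\qquad\E[|e'_k|;k<\nu]\le C\eta^{9/8}\sqrt{\eta F_0}.
\]
On $\{k'<\nu\}$ we have $\|I-\eta\bar K\|\le1-c\eta$. Solving the recursion, we find on $\{\nu>m\}$ that
\[
\frac{r(z_m)}{\sqrt{\eta F_0}}=\sqrt\eta\sum_{k=k'}^{m-1}(I-\eta\bar K)^{m-1-k}\bar J\frac{\zeta_k}{\sqrt{F_0}}+\text{an error of order $\eta^{1/8}$ in $L^1$}.
\]
Given the first $k'$ steps, the summands are independent, centered and $O(\sqrt\eta)$. Their total covariance is $V(x_{k'},\Sigma)+o(1)$, uniformly for $x_{k'}\in\Gamma_0$. Lindeberg's theorem, together with \eqref{inside} and \eqref{late}, gives the joint limit.
\end{proof}

\subsection{Approximation of the Outer Loop}

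\begin{proof}[Proof of Theorem \ref{main}]
(i) Apply Proposition \ref{inner} with $h=TF(z_0)$. After a linear change of time, it gives $x_m\Rightarrow Y_T$ and \eqref{inside}. We show that all later epochs together are negligible.

Put $q_s=\E[F(\tl z_s);sm<\nu]$ and $\lambda=(1-c\eta)^m$. Iterating Lemma \ref{master}(a) over one epoch gives
\[
q_{s+1}\le\big(\lambda+C\eta(1-\lambda)\big)q_s .
\]
Since $\lambda/(1-\lambda)\le1/(c\eta m)$, it follows that
\[
\eta^2\,\E\sum_{m\le k<\nu}F(\hat z_k)\le m\eta^2\sum_{s\ge1}q_s\le Cm\eta^2\Big(\frac1{\eta m}+\eta\Big)\longrightarrow0 .
\]
Thus the clock advances by $o(1)$ in probability after step $m$. By Lemma \ref{master}(c) and Doob's inequality, $\sup_{m\le k\le\nu}|x_k-x_m|\to0$ in probability on $\{\nu>m\}$. With \eqref{inside} and Lemma \ref{master}(b), this gives $\liminf\PP(\nu=\infty)\ge1-\delta$. Now use Lemma \ref{master}(d) and let $\delta\to0$. For SGD the clock is zero and $x_k=x_0+R_k$, so the same argument applies.

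(ii) The snapshots form a Markov chain. The function $S$ is continuous away from zero and homogeneous of degree zero. By \eqref{Sigma}, Proposition \ref{inner} therefore implies
\[
\big(z_m,\ \Sigma(z_m)/F(z_m)\big)\Rightarrow\big(Y_h,\ J(Y_h)^*S(G)J(Y_h)\big)
\]
whenever $G\ne0$ almost surely. Suppose that $(\tl z_1,\dots,\tl z_s,\Sigma(\tl z_s)/F(\tl z_s))$ converges in law to $(Y_{t_1},\dots,Y_{t_s},\Sigma_s)$, which is trivial for $s=0$. By Skorokhod's representation, we may take the convergence to be almost sure. Then $m_s\eta^2F(\tl z_s)\to h_s$, and the proposition applies to almost every realization. Dominated convergence gives the assertion for $s+1$. In the last epoch only the position is needed.
\end{proof}

\section{The Proofs of Theorems \ref{harm} and \ref{sparse}}

\subsection{Fixed Epochs for Two-layer Linear Networks}

If $\mcl I$ is a smooth first integral of gradient flow, then $\mcl I\circ\Phi=\mcl I$. Differentiating this identity twice and applying It\^o's formula to \eqref{sde}, we get
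\begin{equation}\label{integral}
\dif\mcl I(Y_t)=\partial\mcl I(Y_t)\Sigma^{1/2}\dif W_t+\tfrac12\partial^2\mcl I(Y_t)[\Sigma]\dif t .
\end{equation}
The first integrals used below are the usual balancedness laws \cite{DHL}. Their violation by discrete noisy dynamics is discussed in \cite{Kun}.

\begin{proof}[Proof of Theorem \ref{harm}]
Let $\Pi=X^+X$ and $w^\dagger=X^+y$. We have $\nabla f_i(z_0)=(-y_iB_0X^*e_i,0)$, where $e_i$ is the $i$-th coordinate vector. So $\Sigma(z_0)$ has only an $a$-block, which we call $\Sigma_a$. For almost every $B_0$, the vector $B_0X^*y$ is nonzero, $\varsigma:=\tr\Sigma_a>0$, and $B_0(I-\Pi)$ has rank $p$. Fix such a $B_0$.

Gradient flow reads $\dot a=-Bg$, $\dot B=-ag^*$ with $g=X^*r/n=\Pi g$. It conserves
\[
B(I-\Pi)\qquad\text{and}\qquad M=aa^*-B\Pi B^*.
\]
Also $K\succeq|a|^2XX^*/n$. Since $y\ne0$, it follows that $\Gamma=\{r=0\}$, which is closed.

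Because $\nabla F(z_0)\ne0$, for $t\ge1$ the loss is below that of the zero predictor by a fixed amount. Thus $|\Pi B^*a|\ge c$. The conservation of $\tr M$ then gives $|a|\ge c$, so $|\nabla F|^2\ge cF$. Consequently $F\to0$ and $\frac{\dif}{\dif t}\sqrt F\le-c|\nabla F|$. The trajectory has finite length, and $z_0\in U$.

On $\Gamma$ we have $\Pi B^*a=w^\dagger$, and hence
\begin{equation}\label{aM}
a^*Ma=|a|^4-|w^\dagger|^2,\qquad|a|^2\le\|M\|+|w^\dagger|,\qquad w-w^\dagger=(I-\Pi)B^*a .
\end{equation}
At $\Phi(z_0)$ the matrix $M=-B_0\Pi B_0^*$ is negative semidefinite. So $|a|^2\le|w^\dagger|$ there, which proves the first bound.

Write $Y_t=(a_t,B_t)$. By \eqref{integral}, $B_t(I-\Pi)=B_0(I-\Pi)$ and
\[
\dif M_t=a_t\dif\beta_t^*+\dif\beta_t\,a_t^*+\Sigma_a\dif t,
\]
where $\beta$ is a Brownian motion with covariance $\Sigma_a$. Stop $Y$ on leaving a large ball, and let $\psi=\sup_{t\le T}\||a_t|^2\|_2$. By \eqref{aM} and It\^o's isometry,
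\[
\psi\le C+\varsigma T+2\sqrt{\varsigma T\psi},\qquad\text{so that}\qquad\psi\le2C+6\varsigma T,
\]
with $C$ independent of $T$ and of the ball. Moreover,
\[
\E\|B_t\Pi\|^2_{\rm HS}=\E|a_t|^2-\E\tr M_t\le\psi+C .
\]
Letting the ball grow, we see that $Y$ does not explode, that the bound on $\psi$ persists, and that $\E\tr M_T=\tr M_0+\varsigma T$. In particular, $Y_T$ is not almost surely equal to $Y_0$ when $T>0$.

Finally, the Cauchy--Schwarz inequality gives
\[
\varsigma T+\tr M_0\le\E|a_T|^2\le\frac{\varsigma T}{10}+\psi\,\PP\Big(|a_T|^2>\frac{\varsigma T}{10}\Big)^{1/2}.
\]
Since $(0.9/6)^2>1/50$, the last probability is at least $1/50$ for large $T$. The rank condition on $B_0$ gives $|w(Y_T)|\ge c|a_T|$. Theorem \ref{main}(i) and the portmanteau theorem finish the proof.
\end{proof}

\subsection{Loss-adapted Epochs for Diagonal Linear Networks}

We work under the assumptions of Theorem \ref{sparse}. Let $A=[X,-X]$, and let $Q$ be the orthogonal projection onto $\ker A$. Then
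\[
r(z)=\tfrac12Az^2-y,\qquad\nabla f_i(z)=z\,A^*(r_i(z)e_i),\qquad K(z)=\tfrac1nX\diag(u^2+v^2)X^*.
\]
Gradient flow preserves positivity and conserves $Q\log z$ and $b(z):=uv$. Since $u^2+v^2\ge2b$, the matrix $K$ is bounded below along the flow. As in the preceding proof, $z_0\in U$, and $\Phi(z_0)$ has positive entries.

Let $X_j$ be the $j$-th column of $X$. For $F(z)>0$, define $\omega(z)\in[0,1]^{2d}\cap\ker A$ by
\[
\omega_j(z)=\omega_{d+j}(z)=1-\frac{\langle X_j,r(z)\rangle^2}{n|r(z)|^2},\qquad1\le j\le d .
\]
The first lemma says that one epoch translates $Q\log z$ by about $-h\omega$. Its constants do not depend on the smallest eigenvalue of $K$, which is what allows us to use it infinitely often. In this lemma, $z_0$ denotes an arbitrary snapshot.

\begin{lemma}\label{epoch}
For every $R$ there are $\epsilon_0,C>0$, depending only on $X,y,R$, with the following property. Suppose that $z_0>0$, $|z_0|\le R$, $\eta\le\epsilon_0$, $h\le\epsilon_0$, and
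\[
0<\mu\le1\wedge\lambda_{\min}(K(z_0)),\qquad0<F_0:=F(z_0)\le h^3\mu^4 .
\]
Run one epoch of length $m=\lceil h/(\eta^2F_0)\rceil$. Then there are an event $\mcl G$ and random vectors $\Delta,\Xi$ such that, on $\mcl G$,
\[
z_m>0,\qquad Q\log z_m=Q\log z_0-h\,\omega(z_0)+\Delta,\qquad\log b(z_m)\le\log b(z_0)+\Xi .
\]
They satisfy
\begin{gather*}
\PP(\mcl G^c)\le Ch^2,\qquad\E[F(z_m);\mcl G]\le C\eta F_0,\\
\|\Delta\|_2\le Ch(\sqrt h+\sqrt\eta),\qquad\E\Xi=0,\qquad\E|\Xi|^2\le Ch^3 .
\end{gather*}
\end{lemma}

The second lemma is deterministic. It shows that these translations force sparsity, whatever the directions of the snapshot residuals.

\begin{lemma}\label{geometry}
For every $R_0\ge0$ there are $c,C,R>0$, depending only on $X,\bar w,R_0$, with the following property. Let $t\ge0$, and let $\bar\omega$ be a convex combination of values of $\omega$. Suppose that $z>0$, $F(z)\le1$ and
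\begin{equation}\label{good}
\max_j\log b_j(z)\le R_0,\qquad|Q\log z+t\bar\omega|\le R_0+t/100 .
\end{equation}
Then
\[
|w(z)-\bar w|\le C(e^{-t/3}+|r(z)|),\qquad|z|\le R,\qquad\lambda_{\min}(K(z))\ge ce^{-3t}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{appB}.

\begin{proof}[Proof of Theorem \ref{sparse}]
For each finite sequence of indices and each choice of snapshot times, $F(z_k)$ is a polynomial in $\eta$ with value $F(z_0)>0$ at $\eta=0$. Let $\mcl E$ be the countable set of all roots of these polynomials. For $\eta\notin\mcl E$, every snapshot has positive loss, so every epoch is finite. By enlarging $C$, we may assume that $\sum_{s<N}h_s^2$ is less than any given constant that depends only on $X,\bar w,z_0$.

\emph{The first epoch.} Apply Lemma \ref{master} with $x=z_0$, $H=2$, and $\Gamma_0$ so small that $|\log x'-\log\Phi(z_0)|\le1/2$ for $x'\in\Gamma_0$. Up to step $m_0\wedge\nu$, the drift in part (c) is at most $Ch_0$. By Burkholder's inequality, the maximum of the martingale has fourth moment at most $Ch_0^2$. Therefore $\PP(\nu\le m_0)\le Ch_0^2+o(1)$ as $\eta\to0$. Part (a) gives $\E[F(\tl z_1);m_0<\nu]\le C\eta$ for small $\eta$. So there is an event $\Omega_1$, of probability at least $1-Ch_0^2-o(1)$, on which
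\[
\tl z_1>0,\qquad F(\tl z_1)\le\sqrt\eta,\qquad|\log\tl z_1|\le R_1:=|\log\Phi(z_0)|+1 .
\]

\emph{Good snapshots.} Let $R_0=2R_1+1$. For $s\ge1$, call $\tl z_s$ good if $\tl z_s>0$, $F(\tl z_s)\le\eta^{s/2}$, and \eqref{good} holds with
\[
t=t_s-h_0,\qquad t\bar\omega=\sum_{l=1}^{s-1}h_l\,\omega(\tl z_l).
\]
The snapshot $\tl z_1$ is good on $\Omega_1$. Since $t\le s$, Lemma \ref{geometry} shows that a good snapshot satisfies the conclusions of the theorem. It also gives $|\tl z_s|\le R$ and $\lambda_{\min}(K(\tl z_s))\ge\mu_s:=ce^{-3s}$, where we may take $c\le1$. As $h_s\ge2^{-s}h_0$, we have
\[
\eta^{s/2}\le h_s^3\mu_s^4\quad\text{for all }s\ge1,\qquad\text{provided that}\quad\sqrt\eta\le h_0^3c^4/(8e^{12}).
\]
Thus Lemma \ref{epoch} applies at every good snapshot, always with the same constants.

\emph{The induction.} On $\Omega_s$, let $\mcl G_s,\Delta_s,\Xi_s$ be given by Lemma \ref{epoch} for epoch $s$. Put $\Delta_s=0$ and $\Xi_s=0$ off $\Omega_s$. Define
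\[
\Omega_{s+1}=\Omega_s\cap\mcl G_s\cap\{\tl z_{s+1}\text{ is good}\}.
\]
We exclude three kinds of failure, with all sums taken over $1\le s<N$.

First, $\sum_s\PP(\Omega_s\setminus\mcl G_s)\le C\sum_sh_s^2$.

Second, induction gives $\E[F(\tl z_{s+1});\Omega_s\cap\mcl G_s]\le(C\eta)^s\sqrt\eta$. By Markov's inequality,
\[
\sum_s\PP\big(\Omega_s\cap\mcl G_s,\ F(\tl z_{s+1})>\eta^{(s+1)/2}\big)\le\sum_s(C\sqrt\eta)^s=o(1).
\]

Third, the partial sums of $\Xi_s$ and of $|\Delta_s|-\E_{k_s}|\Delta_s|$ are martingales with second moments at most $C\sum_sh_s^2$. By Doob's inequality, both stay bounded by one, except with probability $C\sum_sh_s^2$. Moreover, $\E_{k_s}|\Delta_s|\le h_s/100$, because $h_s$ and $\eta$ are small.

Suppose that $\Omega_1$ occurs and that none of these failures does. On $\Omega_s$ we then have $\tl z_{s+1}>0$, $F(\tl z_{s+1})\le\eta^{(s+1)/2}$, and
\[
\max_j\log b_j(\tl z_{s+1})\le2R_1+1,\qquad\Big|Q\log\tl z_{s+1}+\sum_{l=1}^sh_l\,\omega(\tl z_l)\Big|\le R_1+1+\frac{t_{s+1}-h_0}{100}.
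\]
So $\Omega_{s+1}$ occurs, and by induction every snapshot is good. For $\eta\le\eta_0(X,\bar w,z_0,h_0)$, the $o(1)$ terms are at most $h_0^2$. This proves the theorem.
\end{proof}

\section{Conclusions}

For the interpolating problems considered here, the motion of SVRG along the manifold of minimizers is governed by the numbers $\eta^2m_sF(\tl z_s)$. With a fixed epoch length $o(\eta^{-2})$ their sum is small, and SVRG agrees with gradient flow. One large term can ruin the predictor of a two-layer linear network. Small terms with a divergent sum and a small sum of squares lead a diagonal network exactly to the sparse solution, under the assumptions of Theorem \ref{sparse}. The snapshot schedule alone can therefore change the required number of samples from order $d$ to order $\kappa\log d$.

The results have limits. The data are fixed as $\eta\to0$, so the epochs that change the selected minimizer are much longer than $n$. In Theorem \ref{sparse} the constants depend on the data and the initialization, and $m_s\ge h_s\eta^{-2-s/2}$ on the event of success. It remains open whether some snapshot schedule achieves the same recovery in polynomially many steps, and whether the theorem extends to Gaussian features or to low-rank matrices.

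\appendix

\section{Proof of Lemma \ref{master}}\label{appA}

On each compact subset of $U$,
\begin{equation}\label{local}
|\nabla f_i|^2\le CF,\qquad|\nabla F|^2\ge cF,\qquad|z-\Phi(z)|^2\le CF(z).
\end{equation}
The first bound is immediate. Near $\Gamma$, the other two hold because $J$ has full rank and $\Phi$ is Lipschitz and fixes $\Gamma$. Away from $\Gamma$ they hold by compactness, since $F$ and $\nabla F$ do not vanish on $U\setminus\Gamma$.

Write $F_k=F(z_k)$ and $\hat F_k=F(\hat z_k)$. For $k<\nu$, the increment $z_{k+1}-z_k$ has conditional mean $-\eta\nabla F(z_k)$ and squared length at most $C\eta^2(F_k+\hat F_k)$. For small $\eta$ its length is at most $\varepsilon$, so all the expansions below take place in a fixed compact subset of $U$.

\emph{Proof of (a).} Expand $F$ to second order and use \eqref{local}. Summing the resulting inequality, and using the definition of $\nu$, we also obtain
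\begin{equation}\label{sums}
\eta^2\sum_{k<\nu}\hat F_k\le H+1,\qquad\eta^2\,\E\sum_{k<\nu}F_k\le C\eta .
\end{equation}

\emph{Proof of (b).} Squaring the expansion of $F$ gives
\begin{equation}\label{square}
\E_kF_{k+1}^2\le F_k^2-2\eta F_k|\nabla F(z_k)|^2+C\eta^2F_k(F_k+\hat F_k)+C\eta^4\hat F_k^2 .
\end{equation}
By \eqref{local} and Young's inequality, the right side is at most $F_k^2+C\eta^3\hat F_k$.

Given $\delta>0$, choose $t$ with $F(\Psi_t(x))<\delta$, and let $k'=\lfloor t/\eta\rfloor$. The martingale part of $z_k$ up to step $k'\wedge\nu$ has variance $O(\eta)$. By the inequalities of Doob and Gronwall,
\[
\max_{k\le k'\wedge\nu}|z_k-\Psi_{k\eta}(x)|\to0\qquad\text{in probability.}
\]
So, with probability tending to one, there is no exit from $\mcl K$ by step $k'\wedge\nu$, and $F_{k'}\le\delta$ if $\nu>k'$.

A later exit at step $\nu$ requires $|z_{\nu-1}-x_{\nu-1}|\ge\varepsilon$, and hence $F_{\nu-1}\ge c\varepsilon^2$. By optional stopping and \eqref{sums}, this has probability at most $C(\delta^2+\eta)/\varepsilon^4+o(1)$. Let $\eta\to0$ and then $\delta\to0$.

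\emph{Proof of (c).} Expand $\Phi(z_{k+1})$ around $z_k$. The increment of $R_k$ has four parts, each of which we estimate by \eqref{local} and \eqref{sums}.
\begin{itemize}
\item The first order term has conditional mean zero, because $\partial\Phi\,\nabla F=0$. It differs from $\eta\,\partial\Phi(x_k)\zeta_k$ by a martingale difference of squared length at most $C\eta^2F_k$. The total variance is $O(\eta)$.
\item The second order term differs from $\frac12\eta^2\partial^2\Phi(x_k)[\zeta_k\zeta_k^*]$ by at most $C\eta^2(F_k+(F_k\hat F_k)^{1/2})$. By the Cauchy--Schwarz inequality, the expected sum is $O(\sqrt\eta)$.
\item Replacing $\zeta_k\zeta_k^*$ by $\Sigma(\hat z_k)$ produces a martingale of total variance $O(\eta^2)$.
\item The remainder is at most $C\eta^3(F_k+\hat F_k)$, with expected sum $O(\eta)$.
\end{itemize}
Doob's inequality now gives (c).

\emph{Proof of (d).} The preceding expansion writes $x_{k\wedge\nu}$ as an $L^2$-bounded martingale plus an almost surely absolutely convergent series. So it converges. On $\{\nu=\infty\}$, \eqref{sums} gives $F_k\to0$ almost surely, and hence $z_k-x_k\to0$. \qed

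\section{Proof of Lemmas \ref{epoch} and \ref{geometry}}\label{appB}

We use the Dikin--Stewart--Todd bound \cite{Ste,Todd}: if $A$ has full row rank, then
\begin{equation}\label{dst}
\sup\big\{\|(A\Theta A^*)^{-1}A\Theta\|:\ \Theta\text{ diagonal with positive entries}\big\}<\infty .
\end{equation}

\begin{proof}[Proof of Lemma \ref{epoch}]
Write $F_k=F(z_k)$, $r^k=r(z_k)$, $\theta_k=z_k/z_0$ and $\ell_k=\log\theta_k$. Put
\[
\xi_k=A^*\big(r^0_{\gamma_k}e_{\gamma_k}-r^0/n\big),\qquad\xi_k'=A^*\big(r^k_{\gamma_k}e_{\gamma_k}\big),\qquad g_k=\xi_k-\theta_k\xi_k'.
\]
The iteration \eqref{svrg} becomes $\theta_{k+1}=\theta_k+\eta g_k$. Since the entries of $X$ are signs,
\begin{equation}\label{xi}
Q\xi_k=Q\xi_k'=0,\qquad\E_k\xi_k=0,\qquad\E_k\xi_k^2=2F_0\,\omega(z_0),\qquad\E_k\xi'_k=A^*r^k/n .
\end{equation}

Let $\epsilon\in(0,1)$ be chosen below. In this proof, $\nu$ denotes the first $k$ with $|\ell_k|>\epsilon$, and $\mcl G=\{\nu>m\}$. For $k<\nu$, the point $z_k$ is bounded and $|g_k|\le C(|r^k|+|r^0|)\le C$. So, for small $\eta$, we have $z_k>0$ and $|\ell_k|\le2$ for all $k\le\nu$. The hypotheses also give $h\le m\eta^2F_0\le(1+\eta^2)h$.

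\emph{Step 1: a bound on the loss that is uniform in the conditioning.} Let $K_0=K(z_0)$ and $L=K_0^{-1}A\diag(z_0^2)$. Then $LA^*=nI$, and $\|L\|\le C$ by \eqref{dst}. We have the exact identity
\[
r^{k+1}=r^k+\eta K_0\rho_k,\qquad\rho_k=L\big(\theta_kg_k+\tfrac12\eta g_k^2\big).
\]
For $k<\nu$ and $\eta\le\epsilon$, it follows from \eqref{xi} that
\[
|\rho_k|\le C(|r^k|+|r^0|),\qquad|\E_k\rho_k+r^k|\le C\epsilon|r^k|+C\eta|r^0|,
\]
with $C$ independent of $\epsilon$.

Let $\pi_1,\dots,\pi_n$ be an orthonormal eigenbasis of $K_0$, with eigenvalues $\lambda_i\in[\mu,C]$. The coordinate $\langle\pi_i,r^k\rangle$ has increment $\eta\lambda_i\langle\pi_i,\rho_k\rangle$. We use $(x+x')^4\le x^4+4x^3x'+C(x^2x'^2+x'^4)$ and Young's inequality to get
\[
\E_k\langle\pi_i,r^{k+1}\rangle^4\le(1-4\eta\lambda_i)\langle\pi_i,r^k\rangle^4+\eta\lambda_i\big(C_1\epsilon|r^k|^4+C_1\epsilon^{-1}\eta^2|r^0|^4\big),
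\]
where $C_1$ does not depend on $\epsilon$. Fix $\epsilon$ with $C_1\epsilon n^2\le2$.

Let $q_k=\max_i\E[\langle\pi_i,r^k\rangle^4;k<\nu]$ and $\bar q=C_1\eta^2|r^0|^4/(2\epsilon)$. Since $\E[|r^k|^4;k<\nu]\le n^2q_k$,
\[
q_{k+1}\le\max_i\big[(1-2\eta\lambda_i)q_k+2\eta\lambda_i\bar q\big]\le\bar q+(1-2\eta\mu)(q_k-\bar q)_+ .
\]
Consequently,
\begin{equation}\label{loss}
\|F_k1_{\{k<\nu\}}\|_2\le C(\eta+e^{-\eta\mu k})F_0,\qquad k\le m .
\end{equation}
As $F_0\le h\mu$, we have $\eta\mu m\ge1/\eta$. Hence $\E[F_m;\mcl G]\le C\eta F_0$, and
\begin{equation}\label{losssum}
\eta^2\sum_{k<m}\|F_k1_{\{k<\nu\}}\|_2\le C\eta(h+F_0/\mu)\le C\eta h .
\end{equation}

\emph{Step 2: recovering $\ell_k$ from $Q\ell_k$.} Inequality \eqref{square} needs only that the iterates are bounded. Drop its negative term, sum, and use \eqref{loss}. For $k\le m$, this gives
\[
\E F_{k\wedge\nu}^2\le F_0^2+Cm\eta^2F_0^2\le ChF_0\le Ch^4\mu^4 .
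\]
So $\|r^{k\wedge\nu}-r^0\|_2\le Ch\mu$.

For $k\le\nu$, the mean value theorem gives $\frac12(z_k^2-z_0^2)=\Theta\ell_k$, where $\Theta$ is diagonal and $\Theta\succeq e^{-4}\diag(z_0^2)$. Write $\ell_k=Q\ell_k+A^*\lambda$. Then
\[
A\Theta A^*\lambda=r^k-r^0-A\Theta Q\ell_k .
\]
By \eqref{dst}, $|\lambda|\le C|r^k-r^0|/\mu+C|Q\ell_k|$. Therefore
\begin{equation}\label{psi}
\psi:=\max_{k\le m}\|\ell_{k\wedge\nu}\|_2\le Ch+C\max_{k\le m}\|Q\ell_{k\wedge\nu}\|_2 .
\end{equation}

\emph{Step 3: the motion of $Q\ell_k$.} For $k<\nu$,
\[
\ell_{k+1}-\ell_k=\log(1+\eta g_k/\theta_k),\qquad g_k/\theta_k=\xi_k+(\theta_k^{-1}-1)\xi_k-\xi_k'.
\]
Expanding the logarithm and using \eqref{xi}, we obtain
\[
Q(\ell_{k+1}-\ell_k)=-\eta^2F_0\,\omega(z_0)+\delta_k+\delta_k',
\]
where
\begin{align*}
\delta_k&=\eta Q\big((\theta_k^{-1}-1)\xi_k\big)-\tfrac12\eta^2Q\big(\xi_k^2-\E_k\xi_k^2\big),\\
|\delta_k'|&\le C\eta^2\big(|\ell_k|F_0+\sqrt{F_kF_0}+F_k+\eta F_0\big).
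\end{align*}
The $\delta_k$ are martingale differences with $|\delta_k|^2\le C\eta^2F_0|\ell_k|^2+C\eta^4F_0^2$. For the $\delta_k'$, we use $\sqrt{F_kF_0}\le\eta^{-1/2}F_k+\eta^{1/2}F_0$ and \eqref{losssum}. For every $k\le m$, this gives
\begin{equation}\label{errors}
\Big\|\sum_{l<k\wedge\nu}(\delta_l+\delta_l')\Big\|_2\le C\sqrt h\,\psi+C\sqrt\eta\,h .
\end{equation}
Substitution in \eqref{psi} yields $\psi\le Ch+C\sqrt h\,\psi$. Since $\psi$ is finite, $\psi\le Ch$ for small $h$. By Chebyshev's inequality, $\PP(\mcl G^c)\le\psi^2/\epsilon^2\le Ch^2$. By \eqref{errors}, the vector
\[
\Delta=(h-m\eta^2F_0)\,\omega(z_0)+\sum_{l<m\wedge\nu}(\delta_l+\delta_l')
\]
has the required properties.

\emph{Step 4: the products $b_j$.} The coordinates $j$ and $d+j$ of $\xi_k$ are opposite, and so are those of $\xi_k'$. Since $\log(1+x)\le x$,
\[
\log b_j(z_{k+1})-\log b_j(z_k)\le\eta\big(\theta_{k,j}^{-1}-\theta_{k,d+j}^{-1}\big)\xi_{k,j}.
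\]
Let $\Xi_j$ be the sum of the right side over $k<m\wedge\nu$. This is a martingale sum, with variance at most $Ch\psi^2\le Ch^3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{geometry}]
By \eqref{rip}, any three distinct indices in $\{1,\dots,d\}$ satisfy $\sum(1-\omega_j)\le1.1$. The same holds for $\bar\omega$, so at most two indices $j\le d$ have $\bar\omega_j<1/2$. Let $\mcl S$ consist of these indices and the support of $\bar w$. It has at most $\kappa+2$ elements.

By \cite[Lemma 2.2]{Can}, a restricted isometry constant $\delta'$ of order $2(\kappa+2)$ implies
\[
|\varphi_{\mcl S}|_1\le\frac{\sqrt2\,\delta'}{1-\delta'}\,|\varphi_{\mcl S^c}|_1\qquad\text{for }\varphi\in\ker X .
\]
With $\delta'=0.1$, this gives $|\varphi_{\mcl S}|_1\le|\varphi|_1/7$.

Let $\varepsilon=R_0+t/100$. By \eqref{good}, $\log z=-t\bar\omega+e+A^*\lambda$ for some $\lambda\in\R^n$ and some vector $e$ with $|e|\le\varepsilon$. Therefore
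\begin{equation}\label{sinh}
\log b_j=-2t\bar\omega_j+e_j+e_{d+j},\qquad\arsinh(w_j/b_j)=2(X^*\lambda)_j+e_j-e_{d+j}.
\end{equation}
The first identity gives $b_j\ge ce^{-3t}$, and hence the bound on $\lambda_{\min}(K(z))$.

Let $\varphi=w-\bar w-X^+r\in\ker X$ and $\delta=|\varphi|_1$. If $\delta\le200d\,|X^+r|$, the bound on $|w-\bar w|$ holds. Assume the contrary. Since $\varphi$ is orthogonal to $X^*\lambda$, the second identity in \eqref{sinh} gives
\begin{equation}\label{orth}
\sum_j\varphi_j\arsinh(w_j/b_j)\le2\varepsilon\delta .
\end{equation}

Call $j$ large if $j\notin\mcl S$ and $|\varphi_j|\ge\delta/(100d)$. The other indices carry $\ell_1$ mass at most $(\frac17+\frac1{100})\delta\le\delta/5$. For large $j$, the numbers $w_j$ and $\varphi_j$ have the same sign, $|w_j|\ge\delta/(200d)$, and $\bar\omega_j\ge1/2$. Thus
\[
\varphi_j\arsinh(w_j/b_j)\ge|\varphi_j|\,(t-2\varepsilon+\log\delta-C)_+ .
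\]
For every $j$, we have $|w_j|\le|\bar w|+2\delta$, and so
\[
|\arsinh(w_j/b_j)|\le2t+2\varepsilon+\log(1+\delta)+C .
\]
Insert these bounds in \eqref{orth} and multiply by $5/\delta$. We obtain
\[
4\log\delta-\log(1+\delta)\le-2t+20\varepsilon+C\le-\tfrac95t+C .
\]
This shows first that $\delta\le C$, and then that $\delta\le Ce^{-9t/20}$. The bound on $|w-\bar w|$ follows. Finally, $|z|^2=2\sum_j(w_j^2+b_j^2)^{1/2}$ is bounded, by this estimate, \eqref{good} and $F(z)\le1$.
\end{proof}

\end{document}
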